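\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof that Shadow Prices Solve\\ Task Assignment with Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider assigning tasks to finitely many agents, each of whom must receive a prescribed fraction of the work. The main theorem of Wu, Kher and Smyth (2026) says that an optimal policy sends each task to an agent whose expected reward, less an agent-specific price, is largest. We give a short, self-contained proof for arbitrary context distributions and measurable rewards, with ties allowed. We choose prices that minimize the dual function and split tied tasks by least squares. If any agents were still overloaded, raising their prices would lower the dual function. The argument also shows that an optimal policy exists, and that it can be taken deterministic when the context distribution is continuous. It uses no duality or separation theorem, no derivatives or subgradients, and no weak compactness.
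\end{abstract}

\noindent\textbf{Keywords:} Assignment policy; Shadow prices; Semi-discrete optimal transport

\section{Introduction}

A hospital that divides its scans among several readers, human or automated, would like each scan to reach the reader most likely to get it right. If every reader has a fixed share of the workload, these choices are coupled. \citet[Theorem~4]{wu2026} state that one {\bf shadow price} per agent decouples them: the optimal policy subtracts the prices from the expected rewards and picks the largest result.

The substance of the theorem is that there exist prices at which all the capacities can be met. Appendix~C of \citet{wu2026} maximizes the Lagrangian at fixed prices and asserts this existence without proof. The assertion is true, and is an instance of classical duality for optimal transport. When ties between agents have probability zero, it has a well-known short proof by differentiating the dual function. However, the theorem allows {\bf ties of positive probability}. They arise with discrete contexts, and also with continuous contexts when rewards are piecewise constant, as in a tree model. The proofs we know that cover ties rely on convex or functional analysis (Section~\ref{sec:related}).

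Our proof rests on one observation. If tied tasks are split so as to minimize the squared deviation from the capacities, then the overloaded agents receive only tasks that their group wins strictly. Ties then play no further part, and a single price increase finishes the argument. This paper contributes:
\begin{itemize}
\item A three-step proof that the prices exist. From analysis it needs only basic properties of expectation and the fact that a continuous function on a compact subset of $\mathbb R^n$ has a minimum (Appendix~\ref{app:main}).
\item A shorter proof, with a slightly smaller constant, of the other theorem of \citet{wu2026}, a finite-time guarantee for their online rule (Appendix~\ref{app:online}). The proof of the main theorem does not depend on it.
\end{itemize}

\section{Optimal Policies under Capacity Constraints}

We first fix the model, which is that of \citet{wu2026}, and then state the theorem and its consequences.

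\subsection{Contexts, Agents, and Policies}

A task has a random {\bf context} $X$ with Borel distribution $P_X$ on $\mathcal X\subseteq\mathbb R^d$. Agent $a\in\{1,\dots,A\}$ has a measurable {\bf conditional expected reward} $\mu_a:\mathcal X\to\mathbb R$ and a {\bf capacity} $\alpha_a\ge0$, where $\sum_a\alpha_a=1$. When the reward is prediction accuracy, $\mu_a(x)\in[0,1]$.

\begin{definition}[Feasible and Optimal Policies]
A {\bf policy} $\phi$ sends context $x$ to agent $a$ with probability $P_\phi(a\mid x)$, measurable in $x$. The {\bf load} of agent $a$ is $\E[P_\phi(a\mid X)]$. The policy is {\bf feasible} if every agent's load equals its capacity. A feasible policy is {\bf optimal} if no feasible policy has a larger value of
\[
\mu^\phi:=\E\Big[\sum_a P_\phi(a\mid X)\,\mu_a(X)\Big].
\]
\end{definition}

\subsection{The Form of the Optimal Policy}

\begin{definition}[Following Prices]
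For prices $\lambda\in\mathbb R^A$, the set of {\bf winners} at $x$ is
\[
S_\lambda(x):=\arg\max_a\{\mu_a(x)-\lambda_a\}\subseteq\{1,\dots,A\}.
\]
A policy {\bf follows} $\lambda$ if, at $P_X$-almost every $x$, it uses only agents in $S_\lambda(x)$.
\end{definition}

\begin{theorem}[Shadow Prices]\label{thm:main}
Suppose that the $\mu_a$ are bounded, or that they are integrable and all capacities are positive. Then there exists $\lambda\in\mathbb R^A$ such that:
\begin{enumerate}
\item[(a)] Some feasible policy follows $\lambda$.
\item[(b)] A feasible policy is optimal if and only if it follows $\lambda$.
\item[(c)] If $P_X$ is continuous, meaning that single points have probability zero, then there is a deterministic optimal policy $\phi^\star$ with
\[
\phi^\star(x)\in\arg\max_a\{\mu_a(x)-\lambda_a\}\qquad\text{for every }x.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statement covers both cases treated by \citet{wu2026}: deterministic assignment for continuous contexts, and randomized tie-breaking otherwise.

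The $\arg\max$ has to be read as a set even in part (c). If two agents have identical rewards and capacities $\frac12$, their prices must be equal and every task is tied. The hypothesis is also needed in some form. If $X$ is uniform on $(0,1)$, $\mu_1(x)=\log x$, $\mu_2(x)=0$ and $\alpha=(1,0)$, then no finite prices make agent~1 a winner almost everywhere.

\paragraph{Comparison with random assignment.}
The non-contextual policy $P_\phi(a\mid x)=\alpha_a$ is feasible. Write $\mu^{\mathrm{rand}}$ for its value and $\mu^\star$ for the optimal value.

\begin{corollary}[Gain from Context]\label{cor:gain}
Under the hypothesis of Theorem~\ref{thm:main}, $\mu^\star\ge\mu^{\mathrm{rand}}$. Equality holds exactly when $\mu_a(X)-\mu_b(X)$ is almost surely constant for all agents $a,b$ of positive capacity.
\end{corollary}

See Appendix~\ref{app:gain}. In particular, the gain is strict if two agents of positive capacity each beat the other with positive probability.

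\paragraph{Two agents.}
Let $\Delta(x)=\mu_1(x)-\mu_2(x)$. By Theorem~\ref{thm:main}, the optimal policies are the feasible ones that, almost surely, use agent~1 where $\Delta>\lambda_1-\lambda_2$ and agent~2 where $\Delta<\lambda_1-\lambda_2$. This is the threshold rule of \citet[Proposition~5]{wu2026}.

\section{Online Assignment with Virtual Queues}
\label{sec:online}

When the rewards $\mu_a(x)\in[0,1]$ are unknown, \citet{wu2026} replace prices by scaled queue lengths. In round $t$, a context $x_t\sim P_X$ arrives independently of the past. Given any estimates $\mu_{a,t}(x_t)\in[0,1]$ and a parameter $\eta>0$, their rule is
\[
a_t\in\arg\max_a\{\mu_{a,t}(x_t)-\eta Q_{t,a}\},\qquad
Q_{t+1,a}=\max\{Q_{t,a}+I_{t,a}-\alpha_a,\,0\},
\]
where $Q_{1,a}=0$ and $I_{t,a}$ is the indicator of $a_t=a$. The loss due to estimation in round $t$ is
\[
\rho_t:=\max_a\{\mu_a(x_t)-\eta Q_{t,a}\}-\big(\mu_{a_t}(x_t)-\eta Q_{t,a_t}\big).
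\]

\begin{theorem}[Capacity and Regret]\label{thm:online}
For every $T\ge1$:
\begin{enumerate}
\item[(a)] $\sum_{t\le T}(I_{t,a}-\alpha_a)\le Q_{T+1,a}\le A(1+\eta^{-1})$ for every agent $a$, on every run.
\item[(b)] $\E\sum_{t\le T}\big(\mu^\star-\mu_{a_t}(x_t)\big)\le\eta T+\E\sum_{t\le T}\rho_t$.
\end{enumerate}
\end{theorem}

The deviations in (a) sum to zero over the agents, so each is also at least $-(A-1)A(1+\eta^{-1})$. \citet[Appendix~G]{wu2026} prove the theorem with the constant $A(1+\eta^{-1})+2$, by a fixed-point argument on the running maximum of the shortest queue. Appendix~\ref{app:online} tracks the mean queue instead, which is already monotone.

\section{Related Work}
\label{sec:related}

Theorem~\ref{thm:main} belongs to {\bf semi-discrete optimal transport}, and the dual function and duality-gap identity that we use are standard there \citep{aurenhammer1998,wolansky2019}. The shortest proof we know sets the gradient of the dual function to zero. It assumes that ties are negligible; for example, \citet[Theorem~1 and Lemma~5.1]{wolansky2015} requires $P_X(\mu_a-\mu_b=r)=0$ for all $a\ne b$ and all $r$. This excludes every discrete context distribution and does not follow from continuity of $P_X$.

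{\bf Proofs that allow ties} use more machinery. One can invoke general Kantorovich duality \citep[Theorem~5.10]{villani2009}, which contains the whole difficulty. One can instead determine the subdifferential of the dual function \citep{merigot2020}. For a more general partition problem, \citet[Lemma~3.2]{wolansky2012} does this by log-sum-exp smoothing, a convergence theorem for subdifferentials, and weak limits of measures. He passes from randomized to deterministic partitions by the Krein--Milman and Lyapunov theorems. In statistics, the corresponding route is the generalized Neyman--Pearson lemma, which rests on supporting hyperplanes and on the convexity and closedness of ranges of vector measures \citep{dantzig1951,dvoretzky1951}. Recently, \citet{singer2026} handled ties in a related fair classification problem by a minimax argument and subgradients.

We borrow two ideas from {\bf matching and load balancing}. Raising the prices of an overdemanded set is the basic move of the Hungarian method and of ascending auctions \citep{kuhn1955,demange1986,ausubel2006}. Balancing loads by minimizing a convex cost, such as a sum of squares, appears in \citet{fujishige1980} and \citet{hajek1990}. In that language, our Step~2 proves the fractional form of Hall's theorem \citep{gale1957} by a single exchange, and our Step~3 checks Hall's condition for the one set that matters. The bound on squared queue lengths in Theorem~\ref{thm:online}(b) is the drift argument of \citet{neely2010}, which \citet{wu2026} also use.

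What we add is the combination of these two finite ideas into a complete proof for general contexts and rewards. We have not seen the theorem proved in this way.

\section{Discussion and Conclusion}

A proof of Theorem~\ref{thm:main} has to produce an optimal policy, reconcile the prices with the capacities on ties, and remove the randomization. The usual tools for these tasks are weak compactness, subdifferential calculus or separation, and Lyapunov's theorem. Fixing the prices first avoids all three, because only the probabilities of the finitely many winner sets matter afterwards. One least-squares problem then settles the first two tasks, and the intermediate value theorem settles the third.

The approach has \textbf{limitations}. It is an existence proof, and its tie-breaking rule may involve up to $2^A-1$ winner sets. It also uses the fact that a task consumes one unit of capacity whoever receives it, so it does not replace the more general theorems cited above.

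\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Define the dual function
\[
F(\lambda):=\E\Big[\max_a\{\mu_a(X)-\lambda_a\}\Big]+\sum_a\alpha_a\lambda_a .
\]

\subsection{Part (a): Prices that Meet the Capacities}

We may assume that all $\alpha_a>0$. Otherwise the rewards are bounded, so we can prove (a) for the agents of positive capacity and then price the others so high that they never win.

\medskip\noindent
\emph{Step 1 (choose the prices).}
The function $F$ is Lipschitz, and adding a constant to all prices does not change it. On the closed set $\{\lambda:\min_a\lambda_a=0\}$ we have $F(\lambda)\ge\min_a\E[\mu_a(X)]+\sum_a\alpha_a\lambda_a$, which tends to infinity with $\|\lambda\|$. Hence $F$ has a minimizer on $\mathbb R^A$. Fix one and call it $\lambda$.

\medskip\noindent
\emph{Step 2 (split the ties).}
For each nonempty set $S$ of agents, let $p_S:=\Pr(S_\lambda(X)=S)$. Choose a probability vector $q_S$ supported on $S$, and assign tasks with winner set $S$ according to $q_S$. This policy follows $\lambda$ and has loads $\ell_a=\sum_S p_S\,q_S(a)$. The choices $(q_S)$ form a finite product of simplices, so we can take one that minimizes
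\[
\sum_a(\ell_a-\alpha_a)^2 .
\]
Let $B:=\{a:\ell_a>\alpha_a\}$ be the set of overloaded agents. If $S$ contains an agent $b\notin B$, then $p_S\,q_S(a)=0$ for every $a\in B$. Otherwise we could alter $q_S$ to move a little load from $a$ to $b$, and this would lower the sum of squares because $\ell_a-\alpha_a>\ell_b-\alpha_b$. So, up to a null set, $B$ receives exactly the tasks whose winners all lie in $B$:
\begin{equation}\label{eq:load}
\Pr\big(S_\lambda(X)\subseteq B\big)=\sum_{a\in B}\ell_a .
\end{equation}

\medskip\noindent
\emph{Step 3 (nobody is overloaded).}
Suppose $B\neq\emptyset$. Loads and capacities both sum to one, so some agent lies outside $B$. The margin by which $B$ wins is
\[
\Delta_B(x):=\max_{a\in B}\{\mu_a(x)-\lambda_a\}-\max_{b\notin B}\{\mu_b(x)-\lambda_b\}.
\]
By \eqref{eq:load}, $\Pr(\Delta_B(X)>0)>\sum_{a\in B}\alpha_a$. Hence $\Pr(\Delta_B(X)\ge\varepsilon)>\sum_{a\in B}\alpha_a$ for some $\varepsilon>0$. Raise every price in $B$ by $\varepsilon$, and call the result $\lambda'$. The maximum in the definition of $F$ rises nowhere, and it falls by $\varepsilon$ wherever $\Delta_B\ge\varepsilon$. Therefore
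\[
F(\lambda')\le F(\lambda)-\varepsilon\Pr\big(\Delta_B(X)\ge\varepsilon\big)+\varepsilon\sum_{a\in B}\alpha_a<F(\lambda),
\]
which contradicts Step~1. Thus $\ell_a\le\alpha_a$ for all $a$. Both sides sum to one, so the policy is feasible. \qed

\subsection{Part (b): Optimality}

A feasible policy $\phi$ satisfies $\sum_a\alpha_a\lambda_a=\E\sum_aP_\phi(a\mid X)\lambda_a$. So, for any prices $\lambda$,
\begin{equation}\label{eq:gap}
F(\lambda)-\mu^\phi=\E\Big[\sum_aP_\phi(a\mid X)\Big(\max_b\{\mu_b(X)-\lambda_b\}-\big(\mu_a(X)-\lambda_a\big)\Big)\Big]\ge0,
\end{equation}
with equality exactly when $\phi$ follows $\lambda$. For the prices of part (a), some feasible policy attains equality. Hence the optimal value is $F(\lambda)$, and the optimal policies are exactly the feasible ones that follow $\lambda$. \qed

\subsection{Part (c): Removing the Randomization}

Cut each region $C_S:=\{x:S_\lambda(x)=S\}$ into measurable pieces of probabilities $p_S\,q_S(a)$, $a\in S$, and give each piece to its agent. This deterministic policy always picks a winner and has the same loads as before, so it is optimal by (b).

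To make the cuts, take a Borel injection $u:\mathbb R^d\to[0,1]$; for example, map each coordinate bijectively onto $(0,1)$ by an increasing function and interleave the decimal digits. Points have probability zero, so $s\mapsto P_X(C_S\cap\{u\le s\})$ rises continuously from $0$ to $p_S$ on $[0,1]$. The intermediate value theorem gives the cut points. \qed

\section{Proof of Corollary~\ref{cor:gain}}
\label{app:gain}

The random policy is feasible, so $\mu^\star\ge\mu^{\mathrm{rand}}$. If equality holds, the random policy follows $\lambda$ by Theorem~\ref{thm:main}(b). Every agent of positive capacity is then a winner almost surely, so $\mu_a(X)-\mu_b(X)=\lambda_a-\lambda_b$ almost surely for any two such agents.

Conversely, fix $b$ with $\alpha_b>0$, and suppose that $\mu_a(X)=\mu_b(X)+c_a$ almost surely whenever $\alpha_a>0$. Then every feasible policy has the same value, $\E[\mu_b(X)]+\sum_{a:\alpha_a>0}\alpha_ac_a$. \qed

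\section{Proof of Theorem~\ref{thm:online}}
\label{app:online}

\emph{(a)} Let $c:=1+\eta^{-1}$ and $m_t:=\frac1A\sum_aQ_{t,a}$. The increments $I_{t,a}-\alpha_a$ sum to zero. So $m_t$ never decreases, and it increases only when some queue is truncated to zero.

The selection rule gives $Q_{t,a_t}\le Q_{t,b}+\eta^{-1}$ for every $b$, and hence $Q_{t,a_t}\le m_t+\eta^{-1}$. The selected queue grows by at most one, and the others do not grow. By induction, $Q_{t,a}\le m_t+c$ for all $t$ and $a$.

Just after any increase of the mean, one queue is zero. At such a time $Am_t\le(A-1)(m_t+c)$, that is, $m_t\le(A-1)c$. Since $m_1=0$, this bound holds at all times, and so $Q_{t,a}\le Ac$. Summing $I_{t,a}-\alpha_a\le Q_{t+1,a}-Q_{t,a}$ over $t\le T$ gives the other inequality.

\medskip\noindent
\emph{(b)} Truncation does not increase the Euclidean norm, and $\|I_t-\alpha\|^2\le2$. Hence $\|Q_{t+1}\|^2\le\|Q_t\|^2+2\,Q_t\cdot(I_t-\alpha)+2$, and summing gives $\sum_{t\le T}Q_t\cdot(I_t-\alpha)\ge-T$. By \eqref{eq:gap} at the prices $\eta Q_t$, and because $x_t$ is independent of $Q_t$,
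\[
\mu^\star\le\E\big[F(\eta Q_t)\big]=\E\big[\mu_{a_t}(x_t)+\rho_t-\eta\,Q_t\cdot(I_t-\alpha)\big].
\]
Summing over $t\le T$ proves the claim. \qed

\end{document}
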